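# The Lifetime of Invariance Certificates for Gaussian Process State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a variance-based invariance certificate remains valid for a Gaussian process state space model whose transition function is drawn once. In the worst case over stationary kernels, training sets and noise levels, the smallest margin that guarantees probability $p$ at step $T\ge3$ in dimension $n$ lies between the $p$-quantiles of $\chi^2_{n(T-2)}$ and $\chi^2_{nT}$. As $p\to1$, the Chebyshev margin $n/(1-p)$ of Griffioen et al. is therefore valid for $(1+o(1))/(1-p)$ steps, after which the probability of safety can be nearly zero. We also find the asymptotic lifetime of their semidefinite program. The extremal models use designed data, small noise and sums of cosines as kernels. In dimension two, squared exponential and rational quadratic kernels already give failure within $O((1-p)^{-2})$ steps.

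## I. Introduction

A Gaussian process state space model (GPSSM) describes unknown dynamics by a distribution over transition functions. Building on [2], [3], Griffioen et al. [1] certify a set for such a model by checking robust invariance against a disturbance ellipsoid. The ellipsoid is the prior variance plus the noise variance, inflated by the *margin* $n/(1-p)$. The certificate asserts that the state lies in the set with probability at least $p$ at every step. It applies to every stationary kernel and uses no lengthscale or smoothness information.

The argument in [1] requires the model error to have zero mean given the current state. This holds if the error is redrawn at each step, and we do not dispute the guarantee in that setting. If the transition function is drawn once, as for a fixed unknown plant, the current state carries information about the error. Hewing et al. [4] and Ridderbusch et al. [5] show that ignoring this dependence underestimates variances, and Beckers and Hirche [6] study finite-memory approximations. However, their observations do not settle the validity of the certificate: a persistent offset, the basic example in [4], [5], is already covered by robust invariance. Rigorous guarantees for a fixed function use bounds on suprema or Lipschitz constants [7]–[10], which need more information about the kernel. We know of no earlier lower bound on the margin that is needed without such information.

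In this paper, we find the worst-case violation probability of the robust invariance certificate up to a shift of two time steps, for every dimension, margin and horizon $T\ge3$. The upper bound is elementary. The main contribution is the matching example: a scalar system, with zero prior mean and a stationary kernel of unit variance, whose state after $T$ steps is arbitrarily close in law to a $\chi_{T-2}$ variable. The system spends its first steps probing its own transition function near the origin, and then moves to a point where that function is large.

Consequently, the margin of [1] can be reduced to a chi-squared quantile over short horizons, and essentially no further. Over long horizons it is too small, and no margin depending only on $n$ and $p$ is valid for all times. These are worst-case statements. The examples depend on the horizon, their data are designed, and their noise is small.

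Section II states the problem, Section III proves the upper bounds, and Section IV constructs the extremal models. Section V treats commonly used kernels, Section VI evaluates the bounds at the parameters of [1], and Section VII concludes.

**Notation.** We write $\oplus$ for the Minkowski sum, $\|\cdot\|$ for the Euclidean norm, and $\mathcal E(S)=\{S^{1/2}s:\|s\|\le1\}$. We set $\bar F_d(\rho)=\Pr(\chi_d^2>\rho)$, with $\bar F_0=0$. Convergence in law is denoted by $\Rightarrow$, and $x^{(i)}$ is the $i$th coordinate of $x$.

## II. Gaussian Process State Space Models

### A. Posterior Model

Let $n,m\ge1$ and consider
$$x_{k+1}=g(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m .$$
The $w_k\sim\mathcal N(0,Q)$ are independent of each other and of $g$, with $Q=\mathrm{Diag}(\sigma_1^2,\dots,\sigma_n^2)\succ0$. Under the prior, the coordinates of $g$ are independent Gaussian processes with continuous paths, and $g$ has mean $Ax+Bu$. Their kernels $k_i$ are continuous and stationary, with variances $\kappa_i>0$. Put $\bar K=\mathrm{Diag}(\kappa_1,\dots,\kappa_n)$.

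A training set consists of $N$ inputs in $\mathbb R^{n+m}$ and vectors $y_i\in\mathbb R^N$ of *residual outputs*, that is, measured successors minus the prior mean. Let $K_i$ be the Gram matrix of the inputs, and let $\bar k_i(z)$ be their vector of covariances with $z$. Under the posterior, $g=Ax+Bu+\hat\mu+\bar g$, where the $\bar g_i$ are independent centered Gaussian processes and
$$\begin{aligned}
\hat\mu_i(z)&=\bar k_i(z)^T(K_i+\sigma_i^2I)^{-1}y_i,\\
\mathrm{Cov}[\bar g_i(z),\bar g_i(z')]&=k_i(z,z')-\bar k_i(z)^T(K_i+\sigma_i^2I)^{-1}\bar k_i(z').
\end{aligned}\tag{1}$$
Let $\xi_i(z)\le\kappa_i$ be the variance of $\bar g_i(z)$. Define $\phi_i=\kappa_i\,y_i^T(K_i+\sigma_i^2I)^{-1}y_i$ and $\phi=\sum_i\phi_i$. The Cauchy–Schwarz inequality gives
$$\hat\mu_i(z)^2\le(1-\xi_i(z)/\kappa_i)\,\phi_i,\tag{2}$$
and in particular $\|\hat\mu\|^2\le\phi$, which is [1, Lemma 1].

With feedback $u_k=Lx_k$, write $\mathcal A=A+BL$ and $\hat x_k=(x_k,Lx_k)$. Then
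$$x_{k+1}=\mathcal Ax_k+\hat\mu(\hat x_k)+\bar g(\hat x_k)+w_k.\tag{3}$$

**Assumption 1.** The function $\bar g$ is drawn once and used at every step of (3). Probabilities are taken over $\bar g$ and $(w_k)$, with the training set fixed.

### B. Invariance Certificates

**Definition 1.** Let $\rho>0$. A closed set $Z$ has a *type I certificate* with margin $\rho$ if
$$\mathcal AZ\oplus\mathcal E(\phi I)\oplus\mathcal E(\rho(\bar K+Q))\subseteq Z.\tag{4}$$
An ellipsoid $Z=\mathcal E(S)$, $S\succ0$, has a *type II certificate* with margin $\rho$ if, for some $\eta\in(0,1)$,
$$\mathcal AS\mathcal A^T\preceq\eta S,\qquad S\succeq\frac{2}{(1-\sqrt\eta)^2}\,\Theta,\qquad \Theta:=\phi I+\rho(\bar K+Q).\tag{5}$$

For $\rho=n/(1-p)$, (4) is the condition of [1, Theorem 1] applied to (3), and (5) is the invariance constraint of the semidefinite program in [1, Theorem 4]. Condition (5) implies (4) [1, proof of Theorem 2].

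### C. Problem Formulation

**Problem 1.** Fix $n$ and $m$. Let $\epsilon_{\rm I}(T,\rho)$ be the supremum of $\Pr(x_T\notin Z)$ over all priors, noise levels, training sets and gains as above, all $Z$ with a type I certificate of margin $\rho$, and all $x_0\in Z$. Define $\epsilon_{\rm II}$ in the same way for type II. Determine these quantities.

## III. Invariance over a Finite Horizon

The following lemma combines the sequential sampling formula of [4] with the Cauchy–Schwarz inequality.

**Lemma 1.** Let $f_1,\dots,f_n$ be independent centered Gaussian processes with continuous paths and variance functions $\varsigma_i^2$. Let $z_0$ be fixed, and let each $z_k$ be a measurable function of the values $f_i(z_j)$, $j<k$. Then, on a possibly enlarged probability space, there are independent $Y_1,\dots,Y_n\sim\chi_T^2$ with
$$f_i(z_k)^2\le\varsigma_i^2(z_k)\,Y_i\qquad\text{for all }i\text{ and all }k<T.$$

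*Proof.* Since $z_k$ is determined by the earlier values, the conditional law of $(f_i(z_k))_i$ is given by the regression formulas for fixed inputs. Let $e_{ik}$ be the standardized innovation of $f_i(z_k)$, or a new standard normal variable if the conditional variance vanishes. Given the past, $(e_{ik})_i\sim\mathcal N(0,I_n)$, so all the $e_{ik}$ are independent.

The vector $(f_i(z_k))_{k<T}$ equals $(e_{ik})_{k<T}$ multiplied by a lower triangular factor of the covariance matrix of $f_i$ at $z_0,\dots,z_{T-1}$. Row $k$ of this factor has squared norm $\varsigma_i^2(z_k)$. Take $Y_i=\sum_{k<T}e_{ik}^2$. ∎

**Theorem 1.** Under Assumption 1, for all $T\ge1$ and $\rho>0$,
$$\epsilon_{\rm I}(T,\rho)\le\bar F_{nT}(\rho),\qquad
\epsilon_{\rm II}(T,\rho)\le T\left[\bar F_{(n-1)T+n}(\rho)+\bar F_{nT+n}(2\rho)\right].$$
The same bounds hold for the probability that $x_k\notin Z$ for some $k\le T$.

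*Proof.* Apply Lemma 1 to $f_i(k,z)=\bar g_i(z)+w_k^{(i)}$ at the points $(k,\hat x_k)$. The variance of $f_i$ is at most $\kappa_i+\sigma_i^2$. If $\sum_iY_i\le\rho$, then $\bar g(\hat x_k)+w_k\in\mathcal E(\rho(\bar K+Q))$ for all $k<T$, and (2) and (4) keep the state in $Z$. This proves the first bound.

For the second bound, condition on the noise and apply Lemma 1 to $\bar g$. The resulting $Y_i$ are independent of the noise. With $t=\xi_i(\hat x_k)/\kappa_i$, (2) gives
$$|\hat\mu_i(\hat x_k)+\bar g_i(\hat x_k)|\le\sqrt{(1-t)\phi_i}+\sqrt{t\kappa_iY_i}\le\sqrt{\phi_i+\kappa_iY_i}.$$
Let $d_k=x_{k+1}-\mathcal Ax_k$ and $W_k=w_k^TQ^{-1}w_k\sim\chi_n^2$. Order the coordinates so that $\kappa_1$ is smallest. Using $(a+b)^2/(\alpha+\beta)\le a^2/\alpha+b^2/\beta$, we obtain
$$\begin{aligned}
d_k^T\Theta^{-1}d_k&\le\sum_i\frac{\phi_i+\kappa_iY_i}{\phi+\rho\kappa_i}+\frac{W_k}{\rho}
\le\frac{\phi+\kappa_1Y_1}{\phi+\rho\kappa_1}+\frac1\rho\Big(\sum_{i\ge2}Y_i+W_k\Big)\\
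&\le\frac1\rho\Big(\max\{\rho,Y_1\}+\sum_{i\ge2}Y_i+W_k\Big).
\end{aligned}$$
Thus $d_k^T\Theta^{-1}d_k\le2$ unless $\sum_{i\ge2}Y_i+W_k>\rho$ or $\sum_iY_i+W_k>2\rho$.

If $d_k^T\Theta^{-1}d_k\le2$ and $x_k\in\mathcal E(S)$, then (5) gives $\|S^{-1/2}d_k\|\le1-\sqrt\eta$ and $\|S^{-1/2}\mathcal Ax_k\|\le\sqrt\eta$. Hence $x_{k+1}\in\mathcal E(S)$. A union bound over $k<T$ completes the proof. ∎

This proof uses stationarity only through the fact that the prior variance is constant. We next show that, for type I certificates, the rest of the stationarity assumption is worth at most two time steps.

## IV. Worst-Case Models

We first describe a large class of processes that are limits of posteriors of stationary priors. We then find a bad system within that class.

### A. Posteriors of Stationary Priors

**Lemma 2.** Fix $x_0$, $T$ and $Q\succ0$. Let $x_{k+1}=h(x_k)+w_k$, where $h$ is a Gaussian process with continuous paths, independent of the noise. If the means and covariances of a sequence of such processes converge pointwise to those of $h$, then the laws of $(x_1,\dots,x_T)$ converge in total variation.

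*Proof.* Given $h$, the trajectory has density $\prod_{k<T}\mathcal N(a_{k+1};h(a_k),Q)$ at $(a_1,\dots,a_T)$, where $a_0=x_0$. Averaging over $h$ with the $a_k$ fixed gives a Gaussian density with mean $(\mathbb Eh(a_k))_k$ and covariance $[\mathrm{Cov}(h(a_j),h(a_k))]_{jk}+I\otimes Q$, evaluated at $(a_1,\dots,a_T)$. This is continuous in the moments, so Scheffé's lemma applies. ∎

Also, for a fixed $h$ with continuous paths, the trajectory converges in probability to the noise-free orbit as $Q\to0$.

**Definition 2.** A function $G:\mathbb R\to\mathbb R^r$ is *$s$-dominated* if there is a continuous stationary covariance function $C$ with $C(0)\le s^2$ such that the kernel $C(x-x')-G(x)^TG(x')$ is positive semidefinite. Equivalently, for all finite families of reals $c_j,x_j$,
$$\Big\|\sum_jc_jG(x_j)\Big\|^2\le\sum_{j,l}c_jc_lC(x_j-x_l).\tag{6}$$

Domination is preserved by translating or dilating the argument, and by adding zero coordinates.

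**Lemma 3.**

(a) The sum of an $s_1$-dominated and an $s_2$-dominated function is $(s_1+s_2)$-dominated.

(b) If $G(x)=\int e^{\mathrm i\omega x}\hat G(\omega)\,d\omega$ and $s=\int\|\hat G\|<\infty$, then $G$ is $s$-dominated. In particular, every smooth compactly supported function is $s$-dominated for some $s$, and $(1-|x|)_+$ is 1-dominated.

(c) If $\tau$ is scalar and both $\tau$ and $G$ are 1-dominated, then so is $\tau G$.

*Proof.* For (a), take $C=(s_1+s_2)(C_1/s_1+C_2/s_2)$ in (6). For (b), the Cauchy–Schwarz inequality gives (6) with $C(t)=s\int\cos(\omega t)\|\hat G(\omega)\|\,d\omega$. The Fourier transform of $(1-|x|)_+$ is nonnegative, so for this function $s=1$. For (c), take $C=C_1C_2$ and apply the Schur product theorem. ∎

We will use Kronecker's theorem: if $\nu_1,\dots,\nu_q$ are linearly independent over $\mathbb Q$, then $\{(e^{\mathrm i\nu_1t},\dots,e^{\mathrm i\nu_qt}):t\in\mathbb R\}$ is dense in the torus.

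**Lemma 4.** Let $G=(G_0,G_1,\dots,G_r)$ be 1-dominated, and let $\beta,\sigma>0$. There is a sequence of models with $n=m=1$, prior variance $1$, noise variance $\sigma^2$ and $\phi\le\beta^2$ such that, for all $x,x'$,
$$\hat\mu(x,0)\to\beta G_0(x),\qquad \mathrm{Cov}[\bar g(x,0),\bar g(x',0)]\to\sum_{j=1}^rG_j(x)G_j(x').$$
Each kernel is a finite convex combination of cosines. The training inputs have the form $(0,\bar u)$, with $|\bar u|$ as small as desired.

*Proof.* Adding a constant to $C$, we may assume $C(0)=1$. By Bochner's theorem, $C(t)=\mathbb E\cos(\omega t)$ for a real random variable $\omega$. Regard square-integrable complex random variables as a real Hilbert space, with $\langle a,b\rangle=\mathrm{Re}\,\mathbb E[a\bar b]$. By (6), the map $e^{\mathrm i\omega x}\mapsto G(x)$ extends to a linear contraction. Hence there are $a_0,\dots,a_r$ with Gram matrix $\Gamma\preceq I$ and
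$$G_j(x)=\langle a_j,e^{\mathrm i\omega x}\rangle .$$

*Reduction to finite dimension.* Replace $\omega$ by a finitely valued approximation $\omega'$, and $a_j$ by $\mathbb E[a_j\mid\omega']$. This does not increase the Gram matrix. The new functions are $\langle a_j,e^{\mathrm i\omega'x}\rangle$, which converge to $G_j$ locally uniformly as $\omega'\to\omega$. By a diagonal argument, we may therefore assume that the probability space is finite.

Adjoin independent uniform signs $\varepsilon_0,\dots,\varepsilon_r$, and add $\sum_l[(I-\Gamma)^{1/2}]_{jl}\,\varepsilon_l$ to $a_j$. This makes the $a_j$ orthonormal and leaves $G$ unchanged. Call the resulting finite-dimensional Hilbert space $\mathcal H_0$.

*Choice of observations.* Let $(b_l)$ be a basis of the orthogonal complement of $a_1,\dots,a_r$ in $\mathcal H_0$, scaled so that $|b_l|\le1$ pointwise. Put $b_l'=\mathrm i\,b_l|b_l|^{-1}\sqrt{1-|b_l|^2}$, with $b_l'=1$ where $b_l=0$. Adjoin one more independent sign $\varepsilon$. The variables
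$$\psi_l^\pm=b_l\pm\varepsilon b_l'$$
have modulus one. Their span is the sum of $\mathrm{span}(b_l)$ and $\mathrm{span}(\varepsilon b_l')$, and the second summand is orthogonal to $\mathcal H_0$. Thus the orthogonal projection $\Pi$ onto their span satisfies
$$\Pi a_0=a_0,\qquad (I-\Pi)a=\sum_{j=1}^r\langle a_j,a\rangle a_j\quad(a\in\mathcal H_0).\tag{7}$$

*The model.* Let $\varpi$ be a random variable whose values on the atoms of the final probability space are linearly independent over $\mathbb Q$. Define $\Phi(x,u)=e^{\mathrm i(\omega x+\varpi u)}$, and use the stationary kernel
$$\langle\Phi(x,u),\Phi(x',u')\rangle=\mathbb E\cos\big(\omega(x-x')+\varpi(u-u')\big).$$
By Kronecker's theorem, each $\psi_l^\pm$ can be approximated arbitrarily well by some $\Phi(0,\bar u_l^\pm)$. Multiplying $\varpi$ by a large constant makes all the $\bar u_l^\pm$ small. Use each $(0,\bar u_l^\pm)$ as a training input $R$ times, with residual output $\beta\langle a_0,\Phi(0,\bar u_l^\pm)\rangle$.

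Let $\Psi=\sum_{l,\pm}\Phi(0,\bar u_l^\pm)\otimes\Phi(0,\bar u_l^\pm)$ and $P=R\Psi(R\Psi+\sigma^2I)^{-1}$. Then (1) and the definition of $\phi$ become
$$\hat\mu(z)=\beta\langle Pa_0,\Phi(z)\rangle,\qquad
\mathrm{Cov}[\bar g(z),\bar g(z')]=\langle\Phi(z),(I-P)\Phi(z')\rangle,\qquad
\phi=\beta^2\langle a_0,Pa_0\rangle\le\beta^2 .$$
First let $\Phi(0,\bar u_l^\pm)\to\psi_l^\pm$, and then let $R\to\infty$. This gives $P\to\Pi$. Since $\Phi(x,0)\in\mathcal H_0$, the claim follows from (7). ∎

### B. A Scalar System

For $\theta\in\mathbb R^J$, define the unit vector
$$c(\theta)=\bigotimes_{j=1}^J(\cos\theta_j,\sin\theta_j)\in\mathbb R^{2^J},\qquad c(\theta)^Tc(\theta')=\prod_j\cos(\theta_j-\theta_j').$$
This feature map is known from tensor-network learning [11], and exact maximization over one angle at a time is used for quantum circuits [12]. We need the following identity.

**Lemma 5.** Let $b\in\mathbb R^J$ have nonzero entries. Put $r_0=0$ and $r_j=\|(b_1,\dots,b_j)\|$. Define $\theta_j$ by $(\cos\theta_j,\sin\theta_j)=(r_{j-1},b_j)/r_j$, and let
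$$q_j=c(\theta_1,\dots,\theta_{j-1},\pi/2,0,\dots,0).$$
Then $q_j$ depends only on $b_1,\dots,b_{j-1}$, the $q_j$ are orthonormal, and $c(\theta)=\sum_jb_jq_j/\|b\|$.

*Proof.* The first claim is immediate. For $j<l$, the $l$th angles of $q_j$ and $q_l$ are $0$ and $\pi/2$, so $q_j^Tq_l=0$. Let $c_j=c(\theta_1,\dots,\theta_j,0,\dots,0)$. Then $c_j=\cos\theta_j\,c_{j-1}+\sin\theta_j\,q_j$, that is, $r_jc_j=r_{j-1}c_{j-1}+b_jq_j$. Sum over $j$. ∎

**Theorem 2.** For every $J\ge1$, there is a sequence of models with $n=m=1$, $A=L=0$, $x_0=0$ and prior variance $1$, along which $\phi\to0$, $\sigma\to0$ and
$$x_{J+2}\Rightarrow\chi_J .$$
The kernels and training inputs have the form given in Lemma 4.

Before giving the proof, we describe the mechanism. For $J$ steps the state stays near the origin. Each step measures one coordinate $\zeta^Tq_j$ of a hidden Gaussian vector $\zeta$, and the state records the results so far. Because this takes place on a very small scale, it costs almost nothing in $\phi$ or in prior variance. Step $J+1$ moves to a point where the transition function equals the norm of the measurements, and step $J+2$ outputs that value.

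*Proof.* Fix $\delta\in(0,1)$. Choose finitely many disjoint compact intervals, each of length at most $\delta$ and avoiding $0$, whose union has standard normal probability at least $1-\delta$. Denote by $E_b$ the interval with midpoint $b$.

Consider words $v$ of length $|v|\le J$ whose letters are these midpoints. Lemma 5 assigns a vector $q_v:=q_{|v|+1}$ to each word with $|v|<J$, and a vector $c_v:=c(\theta)$ to each word with $|v|=J$.

*Output region.* Choose $\nu\in\mathbb R^J$ with entries linearly independent over $\mathbb Q$. For each $v$ with $|v|=J$, Kronecker's theorem gives $t_v$ with $\|c(t_v\nu)-c_v\|<\delta/2$. Define
$$H(z)=(1-|z-2|)_+\;c\big(\Lambda(z-2)\nu\big),\qquad z_v=2+t_v/\Lambda .$$
For large $\Lambda$, we have $z_v\in(1,3)$ and $\|H(z_v)-c_v\|\le\delta$ for all such $v$. The function $t\mapsto c(t\nu)$ is 1-dominated by $\prod_j\cos(\nu_jt)$, so $H$ is 1-dominated by Lemma 3.

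*Memory region.* Assign distinct negative integers $a_v$ to the words with $|v|<J$. Choose $\lambda>0$ with $\lambda E_b\subset(-\frac12,\frac12)$ for all $b$. The sets
$$I_\emptyset=\{0\},\qquad I_{vb}=a_v+\lambda E_b$$
are disjoint compact subsets of $(-\infty,0]$. Hence there are smooth compactly supported functions $f:\mathbb R\to\mathbb R$ and $D:\mathbb R\to\mathbb R^{2^J}$, vanishing on $[1,\infty)$, such that on $I_v$
$$(f,D)=\begin{cases}(a_v,\lambda q_v),&|v|<J,\\ (z_v,0),&|v|=J.\end{cases}$$
By Lemma 3(b), they are $s_f$- and $s_D$-dominated for some finite $s_f,s_D$.

*The transition function.* For small $s\in(0,1)$, put $\gamma=1-(s_f+s_D)\sqrt s$. With $\zeta\sim\mathcal N(0,I_{2^J})$, let
$$h(x)=s\,f(x/s)+\zeta^T\big[s\,D(x/s)+\gamma\,H(x/s)\big].\tag{8}$$
By Lemma 3(a), the function $G(x)=(\sqrt s\,f,\;sD+\gamma H)(x/s)$ is 1-dominated. Lemma 4 with $\beta=\sqrt s$ then shows that, at every noise level, the mean and covariance of $h$ are limits of those of posteriors with $\phi\le s$.

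*The noise-free orbit.* Define recursively $e_j=\zeta^Tq_{b_1\cdots b_{j-1}}$. Here $b_j$ is the midpoint of the interval containing $e_j$, or a fixed midpoint if there is no such interval. Each direction is determined by the earlier measurements and is a unit vector orthogonal to the earlier directions. Hence $e=(e_1,\dots,e_J)\sim\mathcal N(0,I_J)$.

With probability at least $1-J\delta$, we have $e_j\in E_{b_j}$ for all $j$. On this event, the orbit of $x_0=0$ under (8) satisfies
$$x_j/s=a_{b_1\cdots b_{j-1}}+\lambda e_j\in I_{b_1\cdots b_j}\quad(1\le j\le J),$$
by induction, since $H$ vanishes on the memory region. Writing $b=(b_1,\dots,b_J)$, it follows that
$$x_{J+1}=s\,z_b,\qquad x_{J+2}=\gamma\,\zeta^TH(z_b).$$
Lemma 5 gives $\zeta^Tc_b=b^Te/\|b\|$, and $\|b-e\|\le\delta\sqrt J$. Therefore
$$\big|x_{J+2}/\gamma-\|e\|\big|\le2\delta\sqrt J+\delta\|\zeta\| .$$

Now choose the parameters in order. Take $\delta$ small, then $s$ small, and then $\sigma$ so small that the noisy orbit of $h$ is close in probability to the noise-free one. Finally, choose a posterior from Lemma 4 whose trajectory law is close to that of $h$, using Lemma 2. Letting all these tolerances tend to zero gives the sequence. ∎

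### C. Lower Bounds and Lifetime

**Theorem 3.** Under Assumption 1, for all $n,m\ge1$, $T\ge3$ and $\rho>0$,
$$\epsilon_{\rm I}(T,\rho)\ge\bar F_{n(T-2)}(\rho),\qquad
\epsilon_{\rm II}(T,\rho)\ge\max\{\bar F_{(n-1)(T-2)}(\rho),\ \bar F_{n(T-2)}(2\rho)\}.$$
These values are approached with $A=0$, $L=0$, $x_0=0$ and any prescribed $B$.

*Proof.* Let $J=T-2$. Take $n$ copies of the models of Theorem 2, with $k_i$ depending only on $(x^{(i)},u^{(1)})$. All copies can share one training set, since its inputs have zero state. The coordinates evolve independently, so $\|x_T\|^2\Rightarrow\chi^2_{nJ}$. Moreover, $\phi\to0$ and $\bar K+Q\to I$.

Since $\mathcal A=0$, the ball $Z=\mathcal E(\phi I)\oplus\mathcal E(\rho(\bar K+Q))$ satisfies (4). Its radius tends to $\sqrt\rho$, which proves the first bound.

Likewise, $S=2\Theta/(1-\sqrt\eta)^2$ satisfies (5) for every $\eta\in(0,1)$. Letting $\eta\to0$ gives $S\to2\rho I$, and hence the bound $\bar F_{nJ}(2\rho)$.

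For the remaining bound, let $n\ge2$ and keep coordinates $2,\dots,n$. Choose $\mu\to0$ so slowly that $\sum_{i\ge2}\phi_i=o(\mu^2)$. Give the first coordinate the constant kernel $\mu^4$, noise variance $\mu^6$, and residual outputs all equal to $\mu$. By (1),
$$\hat\mu_1\equiv\frac{\mu N}{N+\mu^2},\qquad\phi_1=\frac{\mu^2N}{N+\mu^2}.$$
Thus $x_T^{(1)}/\mu\to1$ in probability, $\Theta_{11}/\mu^2\to1$, and $\Theta_{ii}\to\rho$ for $i\ge2$. With the same formula for $S$ and $\eta\to0$,
$$x_T^TS^{-1}x_T\Rightarrow\frac12+\frac{\chi^2_{(n-1)J}}{2\rho}.$$
The limit exceeds $1$ with probability $\bar F_{(n-1)J}(\rho)$. ∎

These examples also violate state constraints. For each of them, choose the constraint polytope $X\supseteq\mathcal E(S)$ close to $\mathcal E(S)$. Since $u_k=0$, all constraints of the program in [1, Theorem 4] hold when $\rho=n/(1-p)$. Yet $\Pr(x_T\notin X)$ is as close as desired to $\Pr(x_T\notin\mathcal E(S))$.

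**Corollary 1.** Let Assumption 1 hold.

(a) For $T\ge3$ and $p\in(0,1)$, the infimum of the margins with $\epsilon_{\rm I}(T,\rho)\le1-p$ lies between the $p$-quantiles of $\chi^2_{n(T-2)}$ and $\chi^2_{nT}$.

(b) Fix $n$ and $\delta\in(0,1)$, let $\rho=n/(1-p)$, and set
$$\tau_{\rm I}=\frac1{1-p},\qquad
\tau_{\rm II}=\begin{cases}\dfrac{2}{1-p},&n=1,\\[2mm] \dfrac{n}{(n-1)(1-p)},&n\ge2.\end{cases}$$
There is $c>0$ such that, for $p$ close to $1$ and for either type of certificate,
$$\epsilon(T,\rho)\le e^{-c/(1-p)}\ \text{ if }T\le(1-\delta)\tau,\qquad
\epsilon(T,\rho)\ge1-e^{-c/(1-p)}\ \text{ if }T\ge(1+\delta)\tau .$$

(c) For every $\rho$, both $\epsilon_{\rm I}(T,\rho)$ and $\epsilon_{\rm II}(T,\rho)$ tend to $1$ as $T\to\infty$.

*Proof.* Parts (a) and (c) follow directly from Theorems 1 and 3. For (b), note that $\tau_{\rm I}=\rho/n$ and $\tau_{\rm II}=\rho/\max\{n-1,n/2\}$. The Chernoff bound shows that $\bar F_d(\rho)$ is exponentially small in $\rho$ for $d\le(1-\delta/2)\rho$, and exponentially close to $1$ for $d\ge(1+\delta/2)\rho$. Apply this at $\rho$ and $2\rho$ in Theorems 1 and 3. ∎

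## V. Commonly Used Kernels

The extremal kernels above are specially designed. We now show that kernels named in [1] also cause failure after polynomially many steps. The proof uses greedy descent in a hierarchical Gaussian field, an idea familiar from [13] and [14, Appendix A]. Here only sums along complete branches can be observed, and the closed loop itself must carry out the search.

Let $\psi_\alpha$ be either the rational quadratic family $(1+t^2)^{-\alpha}$ or the $\gamma$-exponential family $e^{-t^\alpha}$, with $0<\alpha\le1$.

**Theorem 4.** Let $n=2$, $m\ge1$ and $\rho\ge1$. Let $M\ge100\rho$ be an integer, and put $T=4M(M-2)+1$. Under Assumption 1, there is a model with $A=L=0$, $x_0=0$, and a type II certificate of margin $\rho$ such that
$$\Pr(x_T\notin\mathcal E(S))\ge1-20/M .$$
Its first kernel is squared exponential, and its second is $\psi_\alpha$ for some $\alpha$. Both have a separate lengthscale for each input coordinate.

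*Proof.* *A search on a tree.* For words $a\in\{0,\dots,M+1\}^{M-1}$, let
$$W(a)=\sum_{j=0}^{M-1}\gamma_{a_1\cdots a_j},$$
where the $\gamma$'s are independent $\mathcal N(0,1/M)$ variables. Words that first differ in position $j$ have covariance $j/M$.

At stage $j=1,\dots,M-2$, suppose $a_1,\dots,a_{j-1}$ have been chosen. For each $a_j\in\{0,1\}$, average $W$ over the $M$ words $(a_1,\dots,a_j,l,0,\dots,0)$ with $2\le l\le M+1$. Keep the letter with the larger average. After the last stage, set $a_{M-1}=0$. The search uses $J=2M(M-2)$ evaluations.

The difference of the two averages is $\Delta+\Delta'$. Here $\Delta\sim\mathcal N(0,2/M)$ is the difference of the two candidate increments, and $\Delta'$ is an independent centered Gaussian variable of variance at most $2/M$. The selected increment therefore has second moment $1/M$ and mean
$$\tfrac12\,\mathbb E[\Delta\,\mathrm{sign}(\Delta+\Delta')]\ge(2\pi M)^{-1/2}.$$
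The common prefix cancels in each comparison, so different stages use disjoint sets of variables. The increments along the selected word are thus independent. Its value has variance at most $1$ and mean at least $(M-2)/\sqrt{2\pi M}\ge0.39\sqrt M$. By Chebyshev's inequality,
$$\Pr(\text{selected value}>0.15\sqrt M)\ge1-18/M.\tag{9}$$

*Embedding in the line.* Put $d_j=\psi_\alpha^{-1}(j/M)$ and $t(a)=\sum_ja_jd_j$. For both families, as $\alpha\to0$ we have $d_{j+1}/d_j\to0$, and $\psi_\alpha(\lambda d_j)\to j/M$ locally uniformly in $\lambda>0$.

Let $W_\alpha$ be the centered Gaussian process on $\mathbb R$ with covariance $\psi_\alpha(|t-t'|)$. The covariance matrix of $(W_\alpha(t(a)))_a$ converges to that of $(W(a))_a$, which is nonsingular. The laws therefore converge in total variation. For small $\alpha$, the search applied to $W_\alpha$ satisfies (9) up to an arbitrarily small loss.

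*Embedding in the dynamics.* Round each observation to the midpoint $b$ of one of finitely many short, disjoint, compact intervals $E_b$. Ties between averages have probability zero, so this can be done with an arbitrarily small loss. The search becomes a finite decision tree of depth $J$, with an evaluation point $t_v$ at each node. At a leaf, $t_v$ is the selected point.

By continuity of $W_\alpha$, we may move the $t_v$ slightly to make them distinct, again with an arbitrarily small loss. By stationarity, we may translate them so that $t_\emptyset=0$. Choose further distinct points $t'_v$, and a continuous $f:\mathbb R^2\to\mathbb R$ with
$$f(t_v,y)=t'_v\ \text{ for all }y,\qquad f(t'_v,y)=t_{vb}\ \text{ for }y\in E_b.$$
The map $h(x)=(f(x),W_\alpha(x^{(1)}))$ performs one evaluation every two steps. Starting from $0$, it gives $x_{2J+1}^{(2)}>0.15\sqrt M$ with probability greater than $1-19/M$. Since the event is open, this remains true for a sufficiently small $Q\succ0$, which we fix.

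*Realization as a posterior.* The reproducing kernel Hilbert space of the unit-variance squared exponential kernel on $\mathbb R^2$ is dense in the continuous functions on every compact set [15]. Choose $\tilde f$ in this space approximating $f$ on a large compact set. Use the values of $\tilde f$ on a large, fine grid as the first residual outputs, and zero as the second.

As the grid expands and is refined, the posterior variance $\xi_1$ tends to zero pointwise. So does $\hat\mu_1-\tilde f$, because $|\hat\mu_1-\tilde f|^2\le\|\tilde f\|_{\rm RKHS}^2\,\xi_1$.

Place all these data at the control input $(1,0,\dots,0)$. Let the control lengthscales of $k_1$ tend to infinity and those of $k_2$ tend to zero. Let the $x^{(2)}$-lengthscale of $k_2$ tend to infinity, keeping its variance and its $x^{(1)}$-lengthscale equal to $1$. At $u=0$, the first coordinate then converges to the posterior just described, and the second converges to $W_\alpha(x^{(1)})$. By Lemma 2, some model with finite positive lengthscales has
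$$\Pr(x_T^{(2)}>0.15\sqrt M)\ge1-20/M.$$

Finally, multiply the first state coordinate by a small $s>0$, rescaling its data, prior variance, noise and lengthscales accordingly. The law of $x^{(2)}_T$ is unchanged, while $\phi=\phi_1$ is multiplied by $s^2$. For small $s$, $\sigma_2$ and $\eta$, the matrix $S=2\Theta/(1-\sqrt\eta)^2$ satisfies (5) and has $S_{22}<2.25\rho\le(0.15)^2M$. The event above then implies $x_T\notin\mathcal E(S)$. ∎

With $\rho=2/(1-p)$ and $M=\lceil100\rho\rceil$, the certified ellipsoid is missed with probability at least $0.9$ at a step of order $(1-p)^{-2}$. We do not claim that the exponent $2$ is optimal for these kernels.

## VI. Consequences for the Quadrotor Study

The case study in [1] has $n=4$ and runs for $500$ steps. We evaluate what a certificate at each reported level implies under Assumption 1.

For the simulation, $p=0.9997$ and $\rho\approx13333$. Theorem 1 proves the reported probability for all $500$ steps jointly. A margin of $2230$, about one sixth of the one used, would suffice for that horizon. The lifetime $\tau_{\rm II}$ is about $4400$ steps, well beyond the simulated horizon.

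For the physical experiment, $p=0.9736$ and $\rho\approx151.5$. Since $\bar F_{116}(\rho)\approx0.015<1-p$, the certificate is valid through step $29$ for every model. On the other hand, $\bar F_{123}(\rho)\approx0.041$ and $\bar F_{204}(\rho)>0.99$. By Theorem 3, some model with a type II certificate at this level violates the claimed probability at step $43$. Another lies outside its ellipsoid at step $70$ with probability above $0.99$.

These figures concern the strength of the certificate. They do not show that the particular quadrotor model of [1] is unsafe.

## VII. Conclusion

For a transition function drawn once, we determined the worst-case violation probability of the robust invariance certificate of [1] up to two time steps. The optimal margin grows like $nT$, so the Chebyshev margin lasts about $1/(1-p)$ steps when $p$ is close to $1$. We also found the corresponding lifetime of the semidefinite program. A margin that is valid for all times must depend on more than $n$ and $p$, for instance on kernel regularity or on a lower bound for the noise. Sharp lifetimes for individual kernel families, and for data sampled from the prior, are not determined here.
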